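# On-Line Learning of Linearized Networks with Limited Memory — Optimality of the Natural Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line natural gradient learning is as efficient as batch learning when the examples far outnumber the parameters. We determine what is possible when they do not. We consider networks that are approximately linear in their weights, with a Gaussian prior, Gaussian output noise, a bounded signal-to-noise ratio and a known input distribution. The tangent features satisfy one exponential moment condition with a parameter $h\to\infty$. We prove that no one-pass learner keeping $o(h)$ bits per example has an asymptotically smaller error than a natural gradient rule. The features need not be Gaussian, independent or isotropic, and the number of parameters is arbitrary. For dot-product kernels on the sphere in $R^d$ and $d\le T\le e^{o(d)}$ examples, the bound covers every learner with $o(Td)$ bits, and the optimal curve is explicit. These kernels include those of infinitely wide perceptrons of any depth. Optimality is also proved for smooth noisy classifiers with concentrated Lipschitz features, $O(T)$ parameters and Fisher eigenvalues $O(1/T)$.

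## 1 Introduction

Amari [1997] asked whether a learner that sees each example once can be as accurate as one that keeps all of them. For a fixed regular network and a growing number $T$ of examples, the natural gradient gives a positive answer. In a large network, however, $T$ is comparable to the number $P$ of parameters, or smaller. The Cramér–Rao bound is then no longer the right benchmark. We need the least error of any on-line learner, and a rule that attains it.

For a single perceptron with Gaussian inputs, Kinouchi and Caticha [1992] optimized the learning curve within a family of updates. Opper [1998] and Manoel et al. [2017] studied Bayesian on-line schemes. These works do not exclude better rules of another form. Lower bounds for arbitrary rules with limited memory were given by Raz [2017], Sharan et al. [2019], Brown et al. [2022] and OpenAI [2026]. They bound the order of the resources needed in particular problems. The present paper finds the exact curve for general tangent features, and identifies the optimal rule as a natural gradient.

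We first treat regression (Theorem 1). Under the conditions stated in the abstract, the least on-line error is given by a deterministic matrix recursion. The metric to be used accumulates the Fisher information of the predictive distribution.

We then solve the recursion for Lipschitz features of concentrated inputs, when $h\gg\log T$ (Theorem 2). Let $G$ be the Fisher matrix. The error is $\operatorname{tr}G(I+\tau G)^{-1}$, where $T=\tau+\log\det(I+\tau G)$. For an exactly linear teacher with $T\|G\|$ bounded, batch learning obeys the same formula with the log-determinant replaced by $\operatorname{tr}\tau G(I+\tau G)^{-1}$. Both expressions appear in Sollich [1999] as approximations to the batch curve of Gaussian process regression. The first turns out to be the exact limit of on-line learning.

We finally prove optimality for noisy classifiers with $P=O(T)$, $T\|G\|$ bounded and concentrated Lipschitz features (Theorem 3).

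The proofs spread the cost of the memory over many independent draws from the posterior. This is in the spirit of the high-moment arguments of Raz and of Sharan et al., and of the recent work on noiseless regression. The new step is to show that these draws reveal a definite amount of information about each single input. It requires no symmetry of the model. Networks that move far from their linearization, and learners that make several passes, are not covered.

## 2 On-Line Learning with Limited Memory

Choose weight coordinates in which the prior is $w\sim N(0,I)$ on $R^P$. Measure the output $f(x,w)$ from its value at $w=0$, in units of the noise. The tangent feature is $\phi(x)=\nabla_w f(x,0)$, and the Fisher matrix is $G=E[\phi\phi']$, where $x$ has distribution $q$. The examples are

$$y_t=f^*(x_t)+z_t,\qquad x_t\sim q,\quad z_t\sim N(0,1),\qquad t=1,\dots,T. \tag{1}$$

Here $f^*(x)=f(x,w)$ or, more generally, $f^*$ is any random function defined jointly with $w$. All $x_t,z_t$ are independent of each other and of $(f^*,w)$.

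An *on-line learner with memory $m$* has discrete states

$$M_t=\Psi_t(M_{t-1},x_t,y_t,\omega) \tag{2}$$

whose entropy given the independent random seed $\omega$ is at most $m$. A register of $m$ bits is a special case. The maps $\Psi_t$ are arbitrary and may depend on $q$ and $\phi$. The learner outputs a function $\hat f$ determined by $(M_T,\omega)$. Its *risk* is $E\{\hat f(x)-f^*(x)\}^2$ at a new input.

We let $T\to\infty$. The constant $B\ge2$ is fixed, and everything else may depend on $T$. We assume the following.

**(A1)** $|\phi(x)|^2\le B$.

**(A2)** For a number $h\le T$ with $h\to\infty$, and all $|\theta|\le1$,
$$\log E\exp\{h(\theta'\phi)^2\}\le Bh\,\theta'G\theta .$$

**(A3)** $\Delta^2=E\{f^*(x)-\phi(x)'w\}^2\to0$.

Condition (A2) prevents a tangent function from being carried by a rare set of inputs. It follows from a familiar condition.

**(L)** The distribution $q$ satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(g^2)\le2\kappa E|\nabla g|^2$, the map $\phi$ is $L$-Lipschitz, and $4\kappa L^2h\le1$, where $h\le T$ and $h\to\infty$.

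The unit sphere in $R^d$ has $\kappa=1/(d-1)$. For bounded $L$ and $T\ge d$, we can thus take $h$ of order $d$.

**Lemma 1** (Aida et al. [1994]). Condition (L) implies (A2).

*Proof.* Put $\Lambda(\lambda)=\log E\exp\{\lambda(\theta'\phi)^2\}$. Applied to $g^2=\exp\{\lambda(\theta'\phi)^2\}$, the inequality gives $\lambda(1-\lambda/2h)\,d\Lambda/d\lambda\le\Lambda$. Hence $\Lambda(\lambda)(1-\lambda/2h)/\lambda$ is nonincreasing, and $\Lambda(h)\le2h\theta'G\theta$. ∎

Mixtures of such distributions also satisfy (A2) if their weights are bounded below, so clustered inputs are allowed.

We write $\|v\|_A^2=v'Av$, $\phi_i=\phi(x_i)$, $\mathsf I$ for mutual information, and $c$ for constants independent of $T$. Three standard inequalities are used.

- Under (L), every 1-Lipschitz function $F$ on $R^P$ satisfies (Ledoux [2001])
$$\log E\exp\{\lambda(F(\phi)-EF(\phi))\}\le\lambda^2/h. \tag{3}$$
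- If $v$ has law $\nu$, it can be coupled to $\tilde v\sim N(\mu,A^{-1})$ so that (Talagrand [1996])
$$E\|v-\tilde v\|_A^2\le2\,KL[\nu\,\|\,N(\mu,A^{-1})]. \tag{4}$$
- If $x_i\sim q$, and $E_x$ averages over an independent input, then (Donsker–Varadhan)
$$\mathsf I(U;x_i)\ge E\big[g(U,x_i)-\log E_xe^{g(U,x)}\big]. \tag{5}$$

## 3 Natural gradient in the predictive metric

A learner with estimate $\hat w$ and precision $J$ predicts $y\sim N(\phi'\hat w,1+\phi'J^{-1}\phi)$. The Fisher matrix of this prediction with respect to $\hat w$ is

$$\mathcal G(J)=E\left[\frac{\phi\phi'}{1+\phi'J^{-1}\phi}\right].$$

Define deterministic metrics by $J_0=I$ and

$$J_{t+1}^{-1}=J_t^{-1}-J_t^{-1}\mathcal G(J_t)J_t^{-1}=E(J_t+\phi\phi')^{-1}. \tag{6}$$

Starting from $\hat w_0=0$, the natural gradient rule for the predictive log loss is

$$\hat w_{t+1}=\hat w_t+J_t^{-1}\phi_{t+1}\,\frac{y_{t+1}-\phi_{t+1}'\hat w_t}{1+\phi_{t+1}'J_t^{-1}\phi_{t+1}}. \tag{7}$$

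This is a Kalman filter whose covariance is averaged over the inputs; see Ollivier [2018] for the relation between filtering and the natural gradient. Only $\hat w_t$ depends on the examples. Put $e_t=\operatorname{tr}GJ_t^{-1}$.

**Theorem 1.** Assume (A1)–(A3).

(a) Every on-line learner with memory $m=o(Th)$ has risk at least $e_T-o(1)$.

(b) The predictor $\phi'\hat w_T$ has risk $e_T+o(1)$. For any $a_T\to\infty$, the same risk is attained with memory $a_TT\log T$ by storing rounded leading components of $\hat w_t$.

Thus, when $h/\log T\to\infty$, the natural gradient is exactly optimal in a class of learners that contains it.

We record some matrix inequalities. On $J\succeq I$, the map $\mathcal G$ is increasing and satisfies

$$G/(1+B)\preceq\mathcal G(J)\preceq G,\qquad \mathcal G(aJ)\preceq a\mathcal G(J)\quad(a\ge1).$$

Write $\mathcal G_t=\mathcal G(J_t)$. The first form of (6), and Jensen's inequality applied to the second, give

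$$J_t+\mathcal G_t\preceq J_{t+1}\preceq J_t+G,\qquad J_t\succeq I+tG/(1+B). \tag{8}$$

The matrix $N=J_t^{-1/2}\mathcal G_tJ_t^{-1/2}$ has trace at most $B/(1+B)$ and norm at most $(1+B)/t$. Therefore

$$J_{t+1}-J_t-\mathcal G_t=J_t^{1/2}N^2(I-N)^{-1}J_t^{1/2}\preceq\frac{c\,G}{t+1}\preceq\frac{c'J_t}{(t+1)^2}. \tag{9}$$

*Proof of Theorem 1(b).* Let $w_t^\circ$ be the iterate (7) fed with the labels $\phi'w+z$. Induction on $t$ gives

$$E(w-w^\circ_t)(w-w^\circ_t)'=J_t^{-1},\qquad E\,w^\circ_t(w-w^\circ_t)'=0.$$

Its error is therefore $E\|w-w_t^\circ\|_G^2=e_t$. Also $E|w_t^\circ|^2=\operatorname{tr}(I-J_t^{-1})\le t$, since each step of (6) lowers the trace by at most one.

Now add $\beta_t$ to the label used in step $t\to t+1$, and let $u_t$ be the resulting change of the iterate. With $a=\phi'u_t$ and $\rho=\phi'J_t^{-1}\phi$,

$$\|u_{t+1}\|_{J_t}^2=\|u_t\|_{J_t}^2+\frac{2a(\beta_t-a)}{1+\rho}+\frac{\rho(\beta_t-a)^2}{(1+\rho)^2}\le\|u_t\|_{J_t}^2+\frac{\beta_t^2-a^2}{1+\rho}.$$

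Since $\mathcal G_t\succeq\mathcal G_{t-1}$, (9) yields

$$E\|u_{t+1}\|_{J_t}^2\le(1+c/t^2)E\|u_t\|_{J_{t-1}}^2+E\beta_t^2.$$

Hence

$$U:=\max_{t\le T}E\|u_t\|_{J_{t-1}}^2\le c\sum_{t<T}E\beta_t^2,\qquad E\|u_T\|_G^2\le cU/T. \tag{10}$$

Taking $\beta_t=f^*-\phi'w$ proves the first claim.

Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalues at least $\zeta/T$. Its rank is at most $BT/\zeta$. Storing only $\Pi\hat w_t$ amounts to adding $\phi'(I-\Pi)\hat w_t$ to $\beta_t$. Then $E\beta_t^2\le2\Delta^2+4\zeta+4\zeta U/T$, and (10) gives $U=o(T)$ whenever $\zeta\to0$. The discarded part of $\hat w_T$ has mean squared $G$-norm $O(\zeta)$.

Take $\zeta\ge1/T$ and round the stored coordinates to mesh $T^{-4}$. Each rounding has $J_t$-norm $O(T^{-5/2})$, so it adds only $o(1)$ to the bound on $U$. The stored vector has second moment $O(T)$ and hence entropy at most $c\zeta^{-1}T\log T$. Let $\zeta\to0$ slowly. ∎

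## 4 Information retained by a small memory

The first lemma is general.

**Lemma 2.** Let $D$ contain independent inputs $x_1,\dots,x_n$. Let $V$ and $F$ be conditionally independent given $D$, and let $V_1,\dots,V_k$ be conditionally independent copies of $V$. Then

$$k\,\mathsf I(V;D\mid F)\ge\sum_{i=1}^n\mathsf I(V_1,\dots,V_k;x_i)-\mathsf I(D;F).$$

*Proof.* Conditional independence of the copies bounds $\mathsf I(V_1,\dots,V_k;D\mid F)$ above by the left side. By the chain rule, the same quantity is at least $\mathsf I(V_1,\dots,V_k;D)-\mathsf I(D;F)$. The information about independent inputs is at least the sum of the informations about each. ∎

In the rest of this section, fix $\varepsilon>0$, a block $X=(x_1,\dots,x_n)$ with $n\le T$, and a deterministic matrix $J$ satisfying

$$J\succeq I,\qquad J\succeq\varepsilon TG. \tag{11}$$

Constants may depend on $\varepsilon$. The posterior covariance after the block is

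$$C=\Big(J+\sum_{i\le n}\phi_i\phi_i'\Big)^{-1}.$$

Let $J_+$ solve $J_+=J+n\mathcal G(J_+)$. A solution exists by monotone iteration from $J$. Put

$$\rho(x)=\phi'J_+^{-1}\phi,\qquad \bar\rho(x)=\phi'(EC)\phi,\qquad \chi(r)=\log(1+r)-\frac r{1+r}.$$

**Lemma 3.** Let $A\succeq J$ and $v$ be deterministic, with $|v|^2\le B$. For $j\le T$, put $Z=v'(A+\sum_{i\le j}\phi_i\phi_i')^{-1}v$. Then

$$\log Ee^{\lambda(Z-EZ)}\le c\lambda^2/h\quad(|\lambda|\le h/B).$$

In particular, $\operatorname{Var}Z\le c/h$.

*Proof.* Let $R$ be the inverse matrix with $x_i$ omitted, and put $\theta=Rv$. Omitting $x_i$ increases $Z$ by an amount between $0$ and $(\theta'\phi_i)^2$. By (11), $|\theta|^2\le B$ and $\theta'G\theta\le B/(\varepsilon T)$. Put $h_1=h/B$. Condition (A2) and $h\le T$ give

$$E_{x_i}\exp\{h_1(\theta'\phi_i)^2\}\le1+ch/T.$$

Let $Y\ge0$ be the conditional mean of this increase given $x_1,\dots,x_i$. The $i$-th martingale difference of $Z$ is $E_{i-1}Y-Y$. For $|\lambda|\le h_1$, its conditional log moment generating function is at most

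$$E_{i-1}\big[e^{|\lambda|Y}-1-|\lambda|Y\big]\le(\lambda/h_1)^2E_{i-1}\big[e^{h_1Y}-1\big]\le\frac{c\lambda^2}{hT}.$$

Sum over $i$. ∎

The next lemma is a deterministic equivalent of the kind known in random matrix theory (Silverstein and Bai [1995]). We prove it under our assumptions.

**Lemma 4.** We have

$$E|\bar\rho(x)-\rho(x)|+E\left|\phi_i'C\phi_i-\frac{\rho(x_i)}{1+\rho(x_i)}\right|\le ch^{-1/2}, \tag{12}$$

$$E\,KL[N(0,C)\,\|\,N(0,J_+^{-1})]\le\frac n2E\chi(\rho)+cTh^{-1/2}. \tag{13}$$

*Proof.* Put $\Gamma=\mathcal G(J_+)$ and interpolate by

$$C_j=\Big(J+(n-j)\Gamma+\sum_{i\le j}\phi_i\phi_i'\Big)^{-1}.$$

Then $C_0=J_+^{-1}$ and $C_n=C$. Define $R_j$ by

$$R_j^{-1}=C_j^{-1}-\phi_j\phi_j'=C_{j-1}^{-1}-\Gamma.$$

It is independent of $x_j$. The matrix $R_j^{1/2}\Gamma R_j^{1/2}$ has norm at most $1/(\varepsilon T)$ and trace at most $B$. Put

$$s_j=\phi_j'R_j\phi_j,\qquad \alpha_j=E_x|\phi'(EC_j)\phi-\rho(x)|,\qquad b_j=E|s_j-\rho(x_j)|.$$

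Replacing $R_j$ by $C_{j-1}$ changes $s_j$ by $O(1/T)$. Lemma 3 therefore gives $b_j\le\alpha_{j-1}+ch^{-1/2}$.

Expanding both inverses about $R_j$, for fixed $x$,

$$\phi'E[C_j-C_{j-1}]\phi=E\left[(\phi'R_j\phi_j)^2\Big(\frac1{1+\rho(x_j)}-\frac1{1+s_j}\Big)\right]+O(T^{-2}).$$

Moreover $E_x(\phi'R_j\phi_j)^2=\phi_j'R_jGR_j\phi_j\le B/(\varepsilon T)$. Hence $\alpha_j\le\alpha_{j-1}+cb_j/T+cT^{-2}$. Since $\alpha_0=0$, all $\alpha_j$ and $b_j$ are at most $ch^{-1/2}$. This proves (12), because $\phi_n'C\phi_n=s_n/(1+s_n)$ and the inputs are exchangeable.

The same expansion gives

$$E\log\frac{\det C_{j-1}}{\det C_j}=E\log(1+s_j)-E\frac{s_j}{1+\rho(x_j)}+O(1/T)=E\chi(\rho)+O(h^{-1/2}).$$

By (12),

$$E\operatorname{tr}(J_+C-I)=nE\frac{\bar\rho}{1+\rho}-\sum_iE\phi_i'C\phi_i=O(Th^{-1/2}).$$

Substituting both in the formula for the Gaussian divergence proves (13). ∎

The covariance $C$ differs from $J_+^{-1}$ by the divergence in (13), which is typically of order $T$. The following lemma shows that a small memory retains none of this difference to leading order.

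**Lemma 5.** Suppose that $\xi\sim N(0,C)$ given $(X,F)$, and that $\mathsf I(X;F)=o(Th)$. Then

$$E\,KL[\operatorname{law}(\xi\mid F)\,\|\,N(0,J_+^{-1})]=o(T).$$

*Proof.* Choose $k\to\infty$ with $k=o(h)$ and $\mathsf I(X;F)=o(kT)$. Draw $k$ copies $\Xi=(\xi_1,\dots,\xi_k)$ given $X$. We use (5) with

$$g(\Xi,x)=\frac k2\log(1+\bar\rho(x))-\frac12\sum_{a=1}^k(\phi(x)'\xi_a)^2 .$$

For a fixed new input, put $Z=\phi'C\phi$. Gaussian integration and Lemma 3 give

$$Ee^{g}=E\Big(\frac{1+\bar\rho}{1+Z}\Big)^{k/2}\le Ee^{k|Z-\bar\rho|/2}\le2e^{ck^2/h}.$$

For an input of the block, (12) gives $Eg(\Xi,x_i)\ge\frac k2E\chi(\rho)-ckh^{-1/2}$. By (5) and Jensen's inequality,

$$\mathsf I(\Xi;x_i)\ge\tfrac k2E\chi(\rho)-o(k).$$

Lemma 2 now gives $\mathsf I(\xi;X\mid F)\ge\frac n2E\chi(\rho)-o(T)$. Finally,

$$E\,KL[N(0,C)\,\|\,N(0,J_+^{-1})]=\mathsf I(\xi;X\mid F)+E\,KL[\operatorname{law}(\xi\mid F)\,\|\,N(0,J_+^{-1})].$$

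Comparison with (13) completes the proof. ∎

## 5 Natural gradient gives optimal on-line learning

We prove Theorem 1(a). Fix $0<\varepsilon<1/2$. Divide the examples into $\ell_*\le\lceil\varepsilon^{-2}\rceil$ blocks of lengths $n_\ell\le\lceil\varepsilon^2T\rceil$. Define

$$J^{(0)}=I+\varepsilon TG,\qquad J^{(\ell+1)}=J^{(\ell)}+n_\ell\,\mathcal G(J^{(\ell+1)}).$$

All these matrices satisfy (11).

At each block boundary we construct a record $F_\ell$ and a surrogate teacher $w_\ell$ with the following properties.

1. The record determines the seed and the current state of the learner.
2. The triple $(f^*,F_\ell,w_\ell)$ is independent of all later inputs and noises.
3. Given $F_\ell$, the law of $w_\ell$ is exactly $N(\mu_\ell,(J^{(\ell)})^{-1})$.
4. $\Delta_\ell^2:=E\{f^*(x)-\phi'w_\ell\}^2\to0$.

Below, $g$ denotes a fresh standard normal vector. Initially, take $w_0=w$ and $F_0=(\omega,(\varepsilon TG)^{1/2}w+g)$.

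Consider the next block, with feature matrix $\Phi$, labels $y$ and length $n$. Put $J=J^{(\ell)}$, $J_+=J^{(\ell+1)}$ and $D=(F_\ell,X,y)$.

*Step 1: the full posterior.* If the labels were $\Phi w_\ell+z$, the posterior of $w_\ell$ would be $N(\hat\mu,C)$, where

$$\hat\mu=\mu_\ell+C\Phi'(y-\Phi\mu_\ell).$$

The true joint law of $(f^*,w_\ell,D)$ has divergence $n\Delta_\ell^2/2$ from this ideal law. By data processing and the chain rule,

$$E\,KL[\operatorname{law}(w_\ell\mid D)\,\|\,N(\hat\mu,C)]\le n\Delta_\ell^2/2.$$

Apply (4) conditionally on $D$. Since $C^{-1}\succeq\varepsilon TG$ and $n\le\varepsilon T$, we obtain $\xi$ with law $N(0,C)$ given $D$ and

$$E\|\hat\mu+\xi-w_\ell\|_G^2\le\Delta_\ell^2.$$

*Step 2: the record.* Put $\mu_{\ell+1}=\hat\mu+h^{-1/4}g$. Form $F_{\ell+1}$ by adding $\mu_{\ell+1}$ and the new state of the learner to $F_\ell$. It is a function of $(D,g)$, so $\xi\sim N(0,C)$ given $(X,F_{\ell+1})$.

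We have $E|\hat\mu-\mu_\ell|^2\le E|y-\Phi\mu_\ell|^2\le cT$. Comparing the law of $\mu_{\ell+1}$ with $N(\mu_\ell,h^{-1/2}I)$, and using the independence of $X$ and $F_\ell$, gives

$$\mathsf I(X;F_{\ell+1})\le cT\sqrt h+m=o(Th).$$

*Step 3: the new surrogate.* Lemma 5 and (4) give $\tilde\xi$ with law $N(0,J_+^{-1})$ given $F_{\ell+1}$ and $E\|\xi-\tilde\xi\|_G^2\to0$. Put $w_{\ell+1}=\mu_{\ell+1}+\tilde\xi$. Then

$$\Delta_{\ell+1}\le2\Delta_\ell+\sqrt B\,h^{-1/4}+o(1).$$

The couplings use only fresh randomness, so all four properties persist.

The number of blocks is bounded, and $\hat f$ is determined by the last record. Its risk is therefore at least

$$\operatorname{tr}G(J^{(\ell_*)})^{-1}-o(1). \tag{14}$$

It remains to compare this matrix with $J_T$. By (8), $J^{(0)}\preceq J_t$ for $t=\lceil(1+B)\varepsilon T\rceil$. For large $T$,

$$J^{(\ell+1)}\preceq J^{(\ell)}+n_\ell G\preceq(1+2\varepsilon)J^{(\ell)}.$$

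Hence $J^{(\ell)}\preceq J_t$ implies

$$J^{(\ell+1)}\preceq J_t+(1+2\varepsilon)n_\ell\,\mathcal G_t\preceq J_{t+\lceil(1+2\varepsilon)n_\ell\rceil}.$$

Thus $J^{(\ell_*)}\preceq J_{T'}$ with $T'\le T+(4+B)\varepsilon T$. By (8) again,

$$J^{(\ell_*)}\preceq\{1+(1+B)(4+B)\varepsilon\}J_T .$$

Substitute this in (14), and let $T\to\infty$ and then $\varepsilon\to0$. ∎

## 6 Learning curves and the learning constant

Under (L), the optimal metric is a damped Fisher metric $I+\tau G$. Put $r(\tau)=\operatorname{tr}G(I+\tau G)^{-1}$.

**Theorem 2.** Assume (A1), (A3), (L) and $h/\log T\to\infty$.

(a) The optimal on-line risk is $e_T=r(\tau)+o(1)$, where
$$T=\tau+\log\det(I+\tau G). \tag{15}$$

(b) If also $\Delta=0$ and $T\|G\|\le B$, the optimal batch risk is $r(\tau)+o(1)$, where
$$T=\tau+\operatorname{tr}\tau G(I+\tau G)^{-1}. \tag{16}$$

(c) In case (b), let $q$ be uniform on the unit sphere in $R^d$ and let $L$ be bounded. For $0<\delta<1$, a learner with memory $cTd\log(2/\delta)$ comes within $c\delta$ of the batch risk.

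*Proof.* For $J\succeq I$, (3) shows that $\phi'J^{-1}\phi$ is within $a=c\sqrt{(\log T)/h}$ of its mean, except with probability $T^{-2}$. Therefore

$$\pm\Big\{\mathcal G(J)-\frac G{1+\operatorname{tr}GJ^{-1}}\Big\}\preceq aG+BT^{-2}I. \tag{17}$$

(a) Put $\tau_t=\sum_{s<t}(1+e_s)^{-1}$, which is at least $t/(1+B)$. Summing (9) and (17) gives

$$\pm(J_t-I-\tau_tG)\preceq o(1)(I+\tau_tG),$$

uniformly for $\sqrt T\le t\le T$. Hence $e_t=r(\tau_t)+o(1)$ in this range. Since $r$ is bounded and monotone,

$$T=\sum_{t<T}(1+e_t)(\tau_{t+1}-\tau_t)=\int_0^{\tau_T}(1+r(s))\,ds+o(T).$$

The integral is the right side of (15) at $\tau_T$. Its derivative is at least one, so the solution of (15) is $\tau_T+o(T)$. The claim follows from $|\tau\,dr/d\tau|\le r$.

(b) Use Lemma 4 with $J=I$ and $n=T$. The Bayes risk is $E\bar\rho=\operatorname{tr}GJ_+^{-1}+o(1)$. By (17), $J_+$ is within a factor $1+o(1)$ of $I+\tau G$, where $\tau=T/(1+\operatorname{tr}GJ_+^{-1})$. Thus (16) holds up to $o(T)$, and we conclude as in (a).

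(c) Partition the sphere into $(c/\delta)^d$ cells of diameter $\delta$. Store the cell of each input, and each label to precision $\delta$. At the end, redraw each input from $q$ within its cell. This gives a sample from the model whose labels are perturbed by a vector $\beta$ with $E|\beta|^2\le cT\delta^2$. The posterior mean formula changes by a vector of length at most $|\beta|$. Its mean squared $G$-norm is at most $c\delta^2$. ∎

Let $\lambda_i$ be the eigenvalues of $G$. To reach the error $r(\tau)$, (15) requires $\sum_i\chi(\tau\lambda_i)$ more examples than (16). This is the price of on-line learning. When it is of order $T$ in case (c), with $T\ge d$, memory $o(Td)$ recovers none of it and memory of order $Td$ recovers almost all of it.

Consider a prior that is isotropic in the Fisher metric, so that $G=(e_0/P)I$. The two curves become

$$\frac TP=\frac1e-\frac1{e_0}+\log\frac{e_0}e\quad\text{(on-line)},\qquad \frac TP=\frac1e-\frac1{e_0}+1-\frac e{e_0}\quad\text{(batch)}.$$

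Their common leading term as $e\to0$ is the Cramér–Rao term.

If moreover $|\phi|$ is constant, then $J_t^{-1}=(e_t/P)G^{-1}$. With the squared loss $l$, the rule (7) is then exactly

$$\hat w_{t+1}=\hat w_t-\eta_tG^{-1}\nabla l,\qquad \eta_t=\frac{e_t}{P(1+e_t)}.$$

The optimal learning constant is proportional to the ratio of the excess loss to the total loss. For $t\gg P$, it is asymptotic to $1/t$. The efficient rule of Amari [1997], and the idea used there of tying $\eta_t$ to the loss, are thus parts of one optimal rule.

## 7 Multilayer perceptrons and their kernels

Let the inputs be uniform on the unit sphere in $R^d$, with $T\ge d$. Consider a perceptron with $K$ hidden units,

$$K^{-1/2}\sum_ja_j\sigma(W_j'x),$$

where $\sigma$ and its first two derivatives are bounded. Suppose that the initial weights satisfy $|a_j|\le c$ and $\|W\|\le c\sqrt K$. The tangent feature for all the weights is

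$$\phi(x)=K^{-1/2}\big(\sigma(W_j'x),\ a_j\dot\sigma(W_j'x)x\big)_{j\le K}.$$

It is bounded and Lipschitz, uniformly in $K$ and $d$. Let the teacher's weights differ from the initial ones by $sw$, and let the noise have standard deviation $s$. Taylor's formula gives $\Delta\le cs\sqrt K$. Theorem 1 therefore applies with $h$ of order $d$ whenever $d\to\infty$ and $s\sqrt K\to0$.

For infinitely wide fully connected networks of any depth, the covariance kernel and the tangent kernel have the form

$$\mathcal K(x,\tilde x)=\sum_{j\ge0}a_j(x'\tilde x)^j,\qquad a_j\ge0,\quad\sum_ja_j<\infty \tag{18}$$

(Daniely et al. [2016], Jacot et al. [2018]). Rectified units are included.

**Corollary.** Fix a kernel (18), and let $\lambda_i$ be its eigenvalues on the sphere. Let $f^*$ be the centered Gaussian process with covariance $\mathcal K$. Suppose that $T\ge d$, $m/(T\log T)\to\infty$ and $m/(Td)\to0$. The least risk of an on-line learner with memory $m$ is

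$$\sum_i\frac{\lambda_i}{1+\tau\lambda_i}+o(1),\qquad\text{where}\quad T=\tau+\sum_i\log(1+\tau\lambda_i).$$

*Proof.* Choose $j_0\to\infty$ with $mj_0/(Td)\to0$, and take $\phi=(\sqrt{a_j}\,x^{\otimes j})_{j\le j_0}$. Then $\Delta^2=\sum_{j>j_0}a_j\to0$ and $L^2\le cj_0$. We may take $h$ of order $d/j_0$, so that $m=o(Th)$ and $h/\log T\to\infty$. Theorems 1 and 2(a) apply. Restoring the omitted terms changes $r(\tau)$ by at most $\Delta^2$ and the log-determinant by at most $\tau\Delta^2$. ∎

## 8 The natural gradient for noisy classifiers

Let the label take values in a fixed finite set, with probabilities $p(y\mid u)$, where $u=\phi(x)'w$. We assume that $p$ is fixed, is bounded below by a positive constant, and has bounded derivatives of all orders. A logistic unit with label noise is an example. Throughout this section we assume (A1), (L), $P\le BT$ and $T\|G\|\le B$.

With $Z\sim N(0,1)$, define the predictive probability and its score by

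$$\bar p(y\mid\mu,\rho)=Ep(y\mid\mu+\sqrt\rho Z),\qquad s(y;\mu,\rho)=\partial_\mu\log\bar p .$$

Put $\rho_0=\operatorname{tr}G$. For $0\le\rho\le\rho_0$, let $E_\rho$ refer to

$$\mu\sim N(0,\rho_0-\rho),\qquad u\sim N(\mu,\rho),\qquad y\sim p(\cdot\mid u).$$

Gaussian integration by parts gives $E_\rho[u-\mu\mid\mu,y]=\rho s$. The functions

$$\gamma(\rho)=E_\rho s^2,\qquad \iota(\rho)=E_\rho\log(p/\bar p)$$

are Lipschitz in $\rho$, with constants independent of $T$. Arguments larger than $\rho_0$ are replaced by $\rho_0$.

The natural gradient rule starts at $\hat w_0=0$, $\tau_0=0$. It uses $J_t=I+\tau_tG$ and $\rho_t=r(\tau_t)$:

$$\hat w_{t+1}=\hat w_t+J_t^{-1}\phi_{t+1}\,s(y_{t+1};\phi_{t+1}'\hat w_t,\rho_t),\qquad\tau_{t+1}=\tau_t+\gamma(\rho_t). \tag{19}$$

This has the form of Opper's Bayesian update, with a precomputed covariance.

**Theorem 3.** Under the assumptions of this section, $E\{\phi'(\hat w_T-w)\}^2=\rho_T+o(1)$. No on-line learner with memory $o(Th)$ estimates $\phi(x)'w$ with mean squared error below $\rho_T-o(1)$. For any fixed bounded loss, none predicts a new label better, by more than $o(1)$, than the Bayes decision for $\bar p(\cdot\mid\phi'\hat w_T,\rho_T)$. The rule can be stored with memory $O(T\log T)$.

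For an observation $H$, let $\bar w_H$ and $C_H$ be the posterior mean and covariance of $w$, and put $\rho_H=\operatorname{tr}GC_H$. We call a sequence of observations *regular* if $E\|C_H\|_F^2=O(T)$.

The next lemma combines the concentration idea of Sudakov [1978] with the theorem of Cramér [1936]: independent variables whose sum is normal are themselves normal.

**Lemma 6.** Let $H$ be regular, and let $x$ be independent of $(w,H)$. Then

$$\|\bar w_H\|_G^2+\rho_H-\rho_0\to0\quad\text{in }L^2.$$

In mean square Wasserstein-2 distance, the law of $\phi'(w-\bar w_H)$ given $(H,x)$ approaches $N(0,\rho_H)$, and the law of $\phi'\bar w_H$ given $H$ approaches $N(0,(\rho_0-\rho_H)_+)$.

*Proof.* The first claim follows from $\operatorname{Var}\|w\|_G^2=2\operatorname{tr}G^2\to0$.

Choose $K\to\infty$ with $K=o(h)$. Split $w-\bar w_H=\xi+\xi^\perp$ according to whether the eigenvalues of $C_H$ are at most $K$. Then

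$$E|\xi^\perp|^2\le E\|C_H\|_F^2/K=o(T),\qquad E(\phi'\xi^\perp)^2\to0. \tag{20}$$

For fixed real $\alpha$, the function $v\mapsto E[e^{i\alpha v'\xi}\mid H]$ is $|\alpha|\sqrt K$-Lipschitz. By (3) and (20), the conditional characteristic function $E[e^{i\alpha\phi'(w-\bar w_H)}\mid H,x]$ is within $o(1)$, in $L^2$, of its average over $x$. Thus, given $H$, the two terms of

$$\phi'w=\phi'(w-\bar w_H)+\phi'\bar w_H$$

are asymptotically independent.

By (3), $|\phi|^2-\rho_0\to0$ in $L^2$. For independent inputs, $E(\phi_1'\phi_2)^2=\operatorname{tr}G^2\to0$. Computing the first two moments over $w$ therefore gives

$$E_xe^{i\alpha\phi'w}-e^{-\alpha^2\rho_0/2}\to0\quad\text{in }L^2.$$

So the conditional law of the sum approaches $N(0,\rho_0)$.

Both terms have bounded fourth moments. The pair of their conditional laws is therefore tight in the Wasserstein-2 topology. In every subsequential limit, the convolution of the two laws is centered normal and the first law is centered. Cramér's theorem makes both centered normal. Their variances are the limits of $\rho_H$ and $\rho_0-\rho_H$. ∎

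The lemma holds for arbitrary sequences. Its conclusions are therefore uniform over observations with a common bound on $E\|C_H\|_F^2/T$.

**Lemma 7.** Let $F$ be an observation made before a block $D=(x_i,y_i)_{i\le n}$, $n\le T$. Suppose that $F$ together with any fixed subset of $D$ is regular, uniformly in the subset. Let $F'$ be a randomized function of $(F,D)$. Assume that it contains $F$ and $\bar w_{F,D}+\theta g$, where $\theta\to0$, and that $\mathsf I(D;F'\mid F)=o(Th)$. Then

$$\mathsf I(w;F'\mid F)\le\frac n2E[\rho_F\gamma(\rho_F)]+cn\sqrt\Omega+o(T),\qquad\Omega=E\rho_F-E\rho_{F,D}.$$

The constant $c$ depends only on $B$ and $p$.

*Proof.* Write $\rho_{<i}$ and $\rho_{-i}$ for the variances given $F$ and, respectively, the examples before $i$ and the examples other than $i$. The chain rule and Lemma 6 give

$$\mathsf I(w;F'\mid F)=\sum_iE\iota(\rho_{<i})-\mathsf I(w;D\mid F')+o(T).$$

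For any $H$ between $F$ and $(F,D)$, orthogonality of martingale increments gives $E\|\bar w_H-\bar w_F\|_G^2\le\Omega$. The first claim of Lemma 6 then gives $E|\rho_H-\rho_F|\le c\sqrt\Omega+o(1)$. It is therefore enough to prove

$$\mathsf I(w;D\mid F')\ge\sum_iE\big[\iota(\rho_{-i})-\tfrac12\rho_{-i}\gamma(\rho_{-i})\big]-o(T). \tag{21}$$

*Removing the large eigenvalues.* Choose $k,K\to\infty$ with $kK=o(h)$ and $\mathsf I(D;F'\mid F)=o(kT)$. Split $w-\bar w_{F,D}=\xi+\xi^\perp$ as in Lemma 6. The vector $b=\xi^\perp-\theta g$ has $E|b|^2=o(T)$. Choose $\theta_1\to0$ with $E|b|^2=o(T\theta_1^2)$, and let $g_1$ be a fresh standard normal vector.

Revealing $b+\theta_1g_1$ gives at most $E|b|^2/(2\theta_1^2)=o(T)$ information about $D$, conditionally on $(w,F')$. Together with $(w,F')$, it determines $V=\xi-\theta_1g_1$. Hence

$$\mathsf I(w;D\mid F')\ge\mathsf I(V;D\mid F')-o(T).$$

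Given $(F,D)$, the vector $V$ is independent of $F'$, is centered, and has covariance at most $(K+1)I$. By Lemma 2, applied conditionally on $F$, it suffices to bound $\sum_i\mathsf I(V_1,\dots,V_k;x_i\mid F)/k$ below by the right side of (21).

*The test function.* For $\pi=(y,\mu,\rho)$, put

$$\psi_\pi(v)=\log\frac{p(y\mid\mu+\rho s+v)}{\bar p(y\mid\mu,\rho)}-sv-\tfrac12\rho s^2 .$$

It is uniformly Lipschitz in $v$, and

$$Ee^{\psi_\pi(\sqrt\rho Z)}=1,\qquad E_\rho\psi_\pi(u-\mu-\rho s)=\iota(\rho)-\tfrac12\rho\gamma(\rho). \tag{22}$$

For fixed $R$, put $\psi^R=\min(\psi,R)$. Then $e^{\psi^R}$ is Lipschitz too.

Let $\pi_i$ be $(y_i,\phi_i'\bar w_{-i},\min(\rho_{-i},\rho_0))$, rounded to a mesh that tends to zero so slowly that its entropy is $o(k)$. Adjoining $\pi_i$ to the copies therefore costs $o(k)$ information. We apply (5), conditionally on $F$, with the test $\sum_a\psi^R_{\pi_i}(\phi(x)'V_a)$.

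*A new input.* The function $\Lambda(v)=E[\exp\psi_{\pi_i}^R(v'V)\mid F,D]$ is $c_R\sqrt K$-Lipschitz. By (3),

$$\log E_x\Lambda(\phi)^k\le k(E_x\Lambda(\phi)-1)+c_Rk^2K/h. \tag{23}$$

One example changes the posterior by a bounded density ratio. Hence $|\bar w_{F,D}-\bar w_{-i}|^2\le c\|C_{-i}\|_F$, and

$$E\|\bar w_{F,D}-\bar w_{-i}\|_G^2=O(T^{-1/2}).$$

Lemma 6 gives $\rho_{F,D}-\rho_{-i}\to0$ in $L^1$. By Lemma 6, (20) and (22), the expectation of $E_x\Lambda(\phi)$ is at most $1+o(1)$. So the expectation of the left side of (23) is at most $o(k)$. By Jensen's inequality, the same bound holds for the logarithmic term in (5).

*The inputs of the block.* Symmetrization and contraction bound the mean of $\sup_{|v|\le1}\sum_i|\phi_i'v|$ by $n\sqrt{\|G\|}+2\sqrt{nB}$. Its variance is at most $nB$, by bounded differences. The Cauchy–Schwarz inequality and (20) give $E\sum_i|\phi_i'\xi^\perp|=o(T)$.

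Thus, on average over $i$, we may replace $\phi_i'V$ by $u_i-E[u_i\mid F,D]$, where $u_i=\phi_i'w$. The posterior of $u_i$ is its law given $(F,D_{-i},x_i)$, reweighted by $p(y_i\mid u_i)$. Apply Lemma 6 to that law, and use (22). The sum over $i$ of $E\psi^R_{\pi_i}(\phi_i'V)$ equals the sum in (21), up to $o(T)$ and an error that is a vanishing multiple of $T$ as $R\to\infty$. This proves (21). ∎

*Proof of Theorem 3.* The score is bounded and Lipschitz. Each increment of (19) is therefore bounded and has conditional mean $O(T^{-1/2})$ in norm. Over $n\le T$ steps, the mean squared displacement is $O(n)$.

If two runs on the same examples differ by $v$, their scores differ by at most $c|\phi'v|$. Since $\|G\|\le B/T$, each step multiplies $E|v|^2$ by at most $1+c/T$. In particular, rounding to mesh $T^{-3}$ is harmless, which proves the last claim.

Fix $\delta>0$, and use $\ell_*\le\lceil1/\delta\rceil$ blocks of length at most $\lceil\delta T\rceil$. Below, $c$ does not depend on $\delta$. Take $\theta=h^{-1/4}$. Let $\tilde w_t$ follow (19), except that $\theta g$ is added at the end of each block. By the stability just proved, $E|\tilde w_T-\hat w_T|^2=o(T)$.

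We build records $F_\ell$, starting from the seed. Before a block, draw $\lambda$ uniformly from $[0,\delta^2]$, and add $(\lambda,\sqrt\lambda\,w+g)$ to $F_\ell$ to obtain $F$. This gives at most $\delta^2P/2$ information about $w$.

For a Gaussian observation of precision $\lambda$, the posterior covariance satisfies

$$\frac d{d\lambda}E\operatorname{tr}C=-E\|C\|_F^2$$

(see El Alaoui and Montanari [2022]). Integrating shows that $F$ together with any subset of the block has $E\|C\|_F^2\le P/\delta^2$. All these observations are regular.

After the block, form $F_{\ell+1}$ by adding the learner's state, the perturbed iterate $\tilde w$, and $\bar w_{F,D}+\theta g$. This costs at most $m+cT/\theta^2=o(Th)$ information about $D$, so Lemma 7 applies. Recording the mean gives $E\rho_{F_{\ell+1}}\le E\rho_{F,D}+B\theta^2$. The quantities $\Omega_\ell$ of Lemma 7 therefore satisfy

$$\sum_\ell\Omega_\ell\le B+o(1). \tag{24}$$

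At the boundary $t=t_\ell$, define

$$\mathcal D_\ell=E\,KL[\operatorname{law}(w\mid F_\ell)\,\|\,N(\tilde w_t,J_t^{-1})]=\mathsf I(w;F_\ell)+\tfrac12\big\{E\|w-\tilde w_t\|_{J_t}^2-P-\log\det J_t\big\}.$$

Then $\mathcal D_0=0$. Put $\mu=\phi'\tilde w_t$, $\rho=\rho_t$ and $s=s(y;\mu,\rho)$, with $t=t_\ell$ and a new example $(x,y)$. Each step in the block changes the expression in braces by

$$E\big[-2(u-\mu)s+\rho s^2+\gamma(\rho)\{(u-\mu)^2-\rho\}\big]+O(\sqrt\delta)+o(1). \tag{25}$$

This follows by expanding the square in (19) and the log-determinant. We have used (3) to replace $\phi'J_t^{-1}\phi$ by its mean, and the displacement bound to freeze the iterate at $t_\ell$. The final perturbation of the iterate contributes $o(T)$.

Put

$$\bar\mu=\phi'\bar w_F,\qquad\bar\rho=\min(\rho_F,\rho_0),\qquad b=\bar\mu-\mu,\qquad\bar s=s(y;\bar\mu,\bar\rho).$$

By Lemma 6, we may evaluate (25) with $u\sim N(\bar\mu,\bar\rho)$, at a cost $o(1)$. Under this law,

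$$E[u-\mu\mid F,x,y]=b+\bar\rho\bar s,\qquad E[\bar s\mid F,x]=0,\qquad E[\bar s^2\mid F]=\gamma(\bar\rho)+o(1).$$

Add to (25) the term $E[\bar\rho\gamma(\bar\rho)]$ from Lemma 7. Up to the errors already stated, the sum is

$$E\big[-2bs+\bar\rho(s-\bar s)^2+(\rho-\bar\rho)(s^2-\gamma(\rho))+\gamma(\rho)b^2\big].$$

We have $|s-\bar s|\le c(|b|+|\rho-\bar\rho|)$, and $\gamma$ is Lipschitz. By the identities above, all first-order terms vanish, and the sum is at most $cE[b^2+(\rho-\bar\rho)^2]+o(1)$.

Apply (4) conditionally on $F$, and compare means and standard deviations in the $G$-norm. This gives

$$E\big[b^2+(\sqrt\rho-\sqrt{\rho_F})^2\big]\le c(\mathcal D_\ell/T+\delta^2).$$

Collecting the terms, we obtain

$$\mathcal D_{\ell+1}\le(1+c\delta)\mathcal D_\ell+c\delta T\big(\sqrt\delta+\sqrt{\Omega_\ell}\big)+o(T).$$

By (24) and the Cauchy–Schwarz inequality, $\mathcal D_{\ell_*}\le c\sqrt\delta\,T+o(T)$.

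Inequality (4) now gives $w^\dagger$, with law $N(\tilde w_T,J_T^{-1})$ given the last record, such that

$$E\|w-w^\dagger\|_G^2\le c\sqrt\delta+o(1).$$

The record determines the learner's output. For the teacher $w^\dagger$, the best estimate is $\phi'\tilde w_T$, with error $\rho_T$. By (3), the conditional law of its new label is $\bar p(\cdot\mid\phi'\tilde w_T,\rho_T)$ up to $o(1)$. Replacing $w^\dagger$ by $w$, and $\tilde w_T$ by $\hat w_T$, changes the errors and the label probabilities by at most $c\delta^{1/4}+o(1)$ in mean. Let $T\to\infty$ and then $\delta\to0$. ∎
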